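# Improved differential approximation for kVRP with k ≥ 8 and for the TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$VRP, the vehicle routing problem with symmetric lengths and at most $k$ customers per route. Bazgan, Hassin and Monnot obtained the differential ratio $\frac12$ for general lengths, and $\frac23$ for metric lengths when $k\ge5$. Without assuming the triangle inequality, we obtain $\frac{23}{30}$ for $k=8$, $\frac79$ for $k\ge9$, $\frac{63}{80}$ for $k\ge11$ and $\frac45$ for $k\ge18$. For every fixed $k\ge 8$ this improves the bounds that follow from earlier work, even in the metric case. We also show that the symmetric TSP is $\frac45-\varepsilon$ differential approximable for every fixed $\varepsilon>0$; the previous bound was $\frac34$. The algorithms are deterministic and use Mömke's recent algorithm for weighted triangle-free 2-factors.

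**Keywords:** differential ratio, approximation algorithm, VRP, TSP, triangle-free 2-factor

## 1 Introduction

In the vehicle routing problem $k$VRP, vehicles leave a depot, serve at most $k$ customers each, and return. Every customer must be served, and the total distance is to be minimized. The problem is **NP**-hard for $k\ge3$. We evaluate algorithms by the *differential* ratio $\frac{wor-apx}{wor-opt}$, where $apx$, $opt$ and $wor$ are the values of the computed solution, a best solution and a worst solution [7, 11].

Bazgan, Hassin and Monnot [3] proved that $k$VRP is $\frac12$ differential approximable, and that METRIC $k$VRP is $\min\{\frac23,\frac{k-1}{k+1}\}$ differential approximable. The metric case was studied further in the journal version [4] and by Nagoya [15].

The strongest earlier bounds that we know of come from work on related problems. METRIC $k$VRP amounts to finding a heaviest partition of the customers into paths of at most $k$ vertices. Cutting the tour given by the $\frac45$-approximation for MAX TSP of Dudycz, Marcinkowski, Paluch and Rybicki [8] yields the ratio $\frac45(1-\frac1k)$; see [12, 18]. Mömke [13] recently showed how to compute a heaviest triangle-free 2-factor, and cutting its cycles as in [3] yields $\min\{\frac34,\frac{k-1}{k+1}\}$. For $k\ge8$ the bound to improve is therefore
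$$\max\left\{\tfrac34,\ \tfrac45\left(1-\tfrac1k\right)\right\}.$$

We observe that the general and the metric problem have the same differential approximability, and we prove the following ratios $\rho_k$ for both.

| $k$ | $8$ | $9,\ 10$ | $11,\ 12$ | $13,\dots,17$ | $\ge18$ |
|---|---|---|---|---|---|
| $\rho_k$ | $\frac{23}{30}$ | $\frac79$ | $\frac{63}{80}$ | $\frac45-\frac{18-k}{900}$ | $\frac45$ |

For $k\ge18$ the ratio thus equals that of [8], with no loss due to the capacity. For $3\le k\le7$ we do not improve the available metric bounds, but we extend them to general lengths.

For the TSP, the differential ratio $\frac23$ of Hassin and Khuller [11] and Monnot [14] was raised to $\frac34-O(\frac1n)$ by Escoffier and Monnot [9], and to $\frac34$ by Amano and Makino [1]. Our construction gives $\frac45-\varepsilon$ for every fixed $\varepsilon>0$.

Combining a 2-factor with a matching goes back to Serdyukov [16]. Charging the edges that complete a tour to a worst tour is the method of [1, 9, 11, 14]. Our main step is to orient the 2-factor and to delete the edge entering each matched vertex. The result is a set of paths whenever every cycle has been cut, so the best matching for this operation can be computed exactly. We analyze it by a greedy procedure that follows an optimal solution.

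Section 2 gives the definitions and the results that we use. Section 3 treats $k$VRP, and Section 4 treats the TSP.

## 2 Terminology

A minimization problem is *$\rho$ differential approximable* if a polynomial time algorithm always returns a solution with $apx\le\rho\,opt+(1-\rho)\,wor$. All input numbers are rational. For a function $w$ and a set $F$ we write $w(F)=\sum_{e\in F}w(e)$, and for a vector $z$ we write $w(z)=\sum_e w(e)z_e$. We put $x^+=\max\{x,0\}$.

**$k$VRP**
*Input:* A depot $0$, customers $V=\{1,\dots,n\}$, and lengths $d_{ij}=d_{ji}\ge0$.
*Constraint:* Each route starts and ends at $0$ and visits at most $k$ customers. Each customer is visited exactly once. The route $(0,i,0)$ has length $2d_{0i}$.
*Output:* A set of routes of minimum total length.

In METRIC $k$VRP the lengths satisfy the triangle inequality.

**MAX $k$-PATH PARTITION**
*Input:* A complete graph on $V$ with edge weights $w\ge0$.
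*Constraint:* The chosen edges form a *$k$-path partition*, that is, every component is a path with between $1$ and $k$ vertices.
*Output:* A $k$-path partition of maximum weight.

**TSP**
*Input:* A complete undirected graph on $V$ with edge lengths $d$.
*Output:* A *tour* (Hamiltonian cycle) of minimum length.

A *triangle-free 2-factor* is a set of vertex-disjoint cycles, each with at least four vertices, that covers all vertices. Besides weighted matching, we use two results.

* **(Mömke [13, Corollary 2].)** For weights of arbitrary sign, a maximum weight triangle-free 2-factor can be computed in polynomial time, if one exists.
* **(Grötschel, Lovász and Schrijver [10, Chapter 6].)** Suppose that linear functions can be optimized in polynomial time over a 0/1 polytope. Then the same holds after adding explicitly given linear constraints. Moreover, a rational point of the polytope can be written in polynomial time as a convex combination of its vertices.

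The set of vertices covered by a matching $N$ is denoted by $V(N)$. We say that $N$ *meets* a vertex set $S$ if $V(N)\cap S\ne\emptyset$, and *misses* it otherwise. The following reduction is standard.

**Lemma 1.** *Consider a graph with edge weights of arbitrary sign, and disjoint nonempty vertex sets $S_i$ with penalties $\pi_i\in[0,\infty]$. A matching that maximizes its weight minus the penalties of the sets it misses can be found in polynomial time.*

*Proof.* For each $i$ add $|S_i|$ new vertices, each adjacent to all of $S_i$. The edges at one of them have weight $-\pi_i$, and this vertex is omitted if $\pi_i=\infty$. The other new edges have weight $0$. Compute a maximum weight matching among those that cover $\bigcup_iS_i$. It is forced to pay $\pi_i$ exactly when its original edges miss $S_i$. ∎

## 3 kVRP

### 3.1 General kVRP

We use the savings $s(ij)=d_{0i}+d_{0j}-d_{ij}$ of Clarke and Wright [6]. Let $D=2\sum_i d_{0i}$. Deleting the depot identifies the solutions of $k$VRP with the $k$-path partitions $F$ of $V$. The solution corresponding to $F$ has length $D-s(F)$.

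**Proposition 1.** *For $0<\rho\le1$ the following are equivalent:*

1. *$k$VRP is $\rho$ differential approximable;*
2. METRIC *$k$VRP is $\rho$ differential approximable;*
3. MAX $k$-PATH PARTITION *has a polynomial time algorithm returning at least $\rho$ times the optimum weight.*

*Proof.* Clearly 1 implies 2. Assume 2, and let $w$ be weights with maximum $W$. Put $d_{0i}=W$ and $d_{ij}=2W-w(ij)$. All lengths lie in $[W,2W]$, so they satisfy the triangle inequality. Here $s=w$ and $wor=D$, which gives 3.

Assume 3, and consider arbitrary lengths. A subset of a $k$-path partition is again a $k$-path partition. Hence $\max_F s^+(F)=\max_F s(F)=D-opt$. Run the algorithm with weights $s^+$ and delete the edges of negative saving from its output. Then
$$apx\le D-\rho(D-opt)=\rho\,opt+(1-\rho)D.$$
Since $D$ is the length of a feasible solution, $D\le wor$. ∎

**Corollary 1.** *For $k=3,4,5,6,7$, general $k$VRP is differential approximable with ratios $\frac7{12},\frac34,\frac23,\frac57,\frac34$, respectively.*

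*Proof.* For partitions into paths of exactly $k$ vertices, the ratios $\frac7{12}$ for $k=3$ and $\frac34$ for $k=4$ are proved in [2] and [12]. They apply here after adding $(k-1)n$ vertices whose edges have weight zero.

For $k\ge5$ and $n\ge4$, take a heaviest triangle-free 2-factor. Its weight bounds the optimum, because every $k$-path partition extends to a tour. In a cycle of length $\ell$, delete $\lceil \ell/k\rceil$ evenly spread edges, using the best rotation. The fraction lost is at most $\lceil \ell/k\rceil/\ell\le\max\{\frac14,\frac2{k+1}\}$. ∎

For $k=3$, the later algorithms for path packing [19] and weighted set packing [17] can be used in the same way.

### 3.2 METRIC kVRP

By Proposition 1 it remains to treat the metric problem, in the form MAX $k$-PATH PARTITION. Assume $k\ge8$ and $n\ge4$.

Let $H$ be a heaviest Hamiltonian path; it is used only in the analysis. Its weight is an upper bound on the optimum. We compute a heaviest triangle-free 2-factor $C$, so $w(C)\ge w(H)$. Orient each cycle of $C$, let $v^-$ be the predecessor of $v$, and put $c(v)=w(v^-v)$. Thus $c(V)=w(C)$.

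Let $X\subseteq V$ contain a vertex of every cycle of $C$, and let $N$ be a matching with $V(N)\subseteq X$. Delete from $C$ the edges $v^-v$ with $v\in X$. This leaves directed paths, called *pieces*, one starting at each vertex of $X$. Now add $N$. Each edge of $N$ joins the first vertices of two different pieces, and no piece receives two edges. The result $F(X,N)$ is therefore a partition of $V$ into paths, each made of one or two pieces, and
$$w(F(X,N))=w(C)-c(X)+w(N).\tag{1}$$
This also holds if $N$ contains edges of $C$, since such edges are deleted before they are added.

To control the lengths of the paths we fix some vertices of $X$ in advance. Call a cycle of $C$ a *square* if it has four vertices, and *long* otherwise. Let $R$ be a set of *marked* vertices, with none in a square and at least one in each long cycle. A *gap* consists of a marked vertex and the unmarked vertices that follow it before the next mark. We call $R$ a *marking* if every gap has at most $k$ vertices.

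For $v$ in a long cycle, let $p(v)$ be the number of vertices from $v$ to the end of its gap, including $v$. For $v$ in a square, let $p(v)=4$. An edge $uv$ is *admissible* if $p(u)+p(v)\le k$, or if $u$ and $v$ lie in the same gap.

For a matching $N$ of admissible edges, let $X(N)$ consist of $R$, $V(N)$, and a vertex of minimum $c$ from each square missed by $N$. The piece starting at $v$ has at most $p(v)$ vertices, and in a long cycle it stays within the gap of $v$. Hence $F(X(N),N)$ is a $k$-path partition.

Let $\Phi(R)$ be the maximum weight of such a partition. By (1), a partition attaining it can be computed with Lemma 1: give each admissible edge $uv$ the weight $w(uv)-c(\{u,v\}\setminus R)$, and each square $Q$ the penalty $\min_{v\in Q}c(v)$.

We now choose $R$ at random. Let $A_{uv}$ be the event that $uv$ is admissible.

**Lemma 2.** *Let $0<b\le\frac15$ and $0<q\le\frac14$. Suppose that each vertex is marked with probability at most $q$, and that for all distinct $u,v$:*

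*(i) if $u$ is in a long cycle, then $\Pr[u\in R\text{ and }A_{uv}]\ge b$;*

*(ii) if $u$ is in a long cycle, then $\Pr[A_{uv}]\ge2b$;*

*(iii) if $u$ is in a square, then $\Pr[A_{uv}]\ge5b$.*

*Then $\mathbb E\,\Phi(R)\ge\rho\,w(H)$, where $\rho=\min\{1-q,\frac{3+b}4\}$.*

*Proof.* Add an independent uniform real variable to the probability space, so that every event has subevents of every smaller probability. Write $H=(v_1,\dots,v_n)$ and $A_i=A_{v_iv_{i+1}}$, where $v_{n+1}=v_1$. We construct events $E_0,\dots,E_n$, each of probability $b$, such that
$$E_i\subseteq A_i\setminus E_{i-1}\qquad(1\le i\le n).$$
The event $E_0$ is arbitrary. By (ii) and (iii), $\Pr[A_i\setminus E_{i-1}]\ge b$, so a choice of $E_i$ is always possible. We make it as follows.

Suppose that $v_i$ is in a long cycle, and let $M$ be the event $v_i\in R$. Choose $E_i$ with as much of its probability as possible inside $M$. Then either $E_i\subseteq M$, or $E_{i-1}\cup E_i$ contains $M\cap A_i$. In both cases $\Pr[M\cap(E_{i-1}\cup E_i)]\ge b$, using (i) in the second. Consequently,
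$$\Pr[M\cup E_{i-1}\cup E_i]\le q+b.\tag{2}$$

Suppose that $v_i$ is in a square $Q$. Let $U$ be the union of $E_{i-1}$ and of all the events $E_{j-1},E_j$ with $j<i$ and $v_j\in Q$. Choose $E_i$ with as much of its probability as possible outside $U$. Then either $E_i$ is disjoint from $U$, or $U\cup E_i$ contains $A_i$ and has probability at least $5b$. At the first vertex of $Q$ we have $\Pr[U]=b$, and four choices are made for $Q$. Therefore
$$\Pr\Big[\bigcup_{v_i\in Q}(E_{i-1}\cup E_i)\Big]\ge5b.\tag{3}$$

Let $N$ contain the edge $v_iv_{i+1}$, for $1\le i<n$, whenever $E_i$ occurs. It is a matching of admissible edges, and $\mathbb E\,w(N)=b\,w(H)$. Let $Y$ contain $v_i$ whenever $E_{i-1}\cup E_i$ occurs. Since $V(N)\subseteq Y$ and $c\ge0$,
$$c(X(N))\le c(R\cup Y)+\sum_{\text{squares }Q:\ Q\cap Y=\emptyset}\frac{c(Q)}4 .$$
By (2), a vertex $v$ of a long cycle contributes at most $(q+b)c(v)$ to the expectation of the right-hand side. By (3), a square $Q$ contributes at most $(2b+\frac{1-5b}4)c(Q)$. Both coefficients are at most $1-\rho+b$. Since $\rho\ge b$, equation (1) gives
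$$\mathbb E\,\Phi(R)\ge(\rho-b)\,w(C)+b\,w(H)\ge\rho\,w(H).\qquad∎$$

We say that a random marking has *type* $(q,\alpha,\beta)$ if:

* its restrictions to the long cycles are pairwise independent;
* the distribution on each long cycle is invariant under rotation, and marks each vertex with probability $q$;
* every gap has between $\alpha$ and $\beta$ vertices.

**Lemma 3.** *Let $R$ have type $(q,\alpha,\beta)$. Let $G,G'$ be independent random variables with values in $\{\alpha,\beta\}$ and mean $1/q$. For $v$ in a long cycle and an integer $j\ge0$,*
$$\Pr[p(v)>j]\le q\,\mathbb E(G-j)^+.\tag{4}$$
*For $u$ and $v$ in different long cycles,*
$$\Pr[\text{not }A_{uv}\mid u\in R]\le q\,\mathbb E(G+G'-k)^+.\tag{5}$$

*Proof.* Let $g_v$ be distributed as $p(v)$ conditioned on $v\in R$. A gap contains exactly one vertex with $p=i$ if its length is at least $i$, and none otherwise. By rotation invariance, $\Pr[p(v)=i]=q\Pr[g_v\ge i]$. Summing gives $\mathbb E\,g_v=1/q$ and $\Pr[p(v)>j]=q\,\mathbb E(g_v-j)^+$.

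By independence, and since $p(u)\le k$, the left side of (5) equals $q\,\mathbb E(g_u+g_v-k)^+$ with $g_u,g_v$ independent. Finally, a convex function $f$ lies below its chord on $[\alpha,\beta]$, so $\mathbb Ef(g_v)\le\mathbb Ef(G)$. Applying this once gives (4), and twice gives (5). ∎

Inequality (5) will give condition (i) when $v$ lies in another long cycle. For the other cases we count marks. Let $u$ lie in a long cycle with vertices $0,\dots,\ell-1$ in cyclic order.

* If $v$ is in a square, call a mark $x$ of this cycle *bad* when $xv$ is not admissible.
* If $v=u+a \pmod \ell$ with $0<a<\ell$, call a mark $x$ of this cycle *bad* when the edge from $x$ to $x+a$ is not admissible.

In both cases rotation invariance gives
$$\Pr[u\in R\text{ and }A_{uv}]=q-\frac1\ell\,\mathbb E[\text{number of bad marks}].\tag{6}$$

In the next two lemmas each long cycle independently chooses one of two patterns of gaps, and rotates it uniformly at random.

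**Lemma 4.** *Let $\varphi=\frac14$ for $k\in\{11,12\}$, and $\varphi=\frac{(18-k)^+}{45}$ for $k\ge13$. The hypotheses of Lemma 2 can be satisfied with $q=\frac15$ and $b=\frac{1-\varphi}5$.*

*Proof.* Consider a long cycle of length $\ell=5t+r$, where $0\le r\le4$. The first pattern has one gap of length $5+r$ and $t-1$ gaps of length $5$. The second is obtained by splitting the gap of length $5+r$ as evenly as possible in two. We use the second pattern with probability $r/5$.

The expected number of marks is $\ell/5$, so the type is $(\frac15,3,9)$ and $\Pr[G=9]=\frac13$. By (4), for every vertex $v$,
$$\Pr[p(v)>5]\le\tfrac4{15},\qquad \Pr[p(v)>k-4]\le\tfrac{(13-k)^+}{15}\le\varphi .$$
The first inequality gives $\Pr[A_{uv}]\ge\frac7{15}\ge2b$, which is (ii). The second gives (iii).

We check (i) in three cases. If $v$ is in another long cycle, the right side of (5) is
$$\frac{(18-k)^++4(12-k)^+}{45}\le\varphi,$$
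as required.

In the other two cases the second pattern has no bad mark, since its gaps have length at most $5$. Let $B$ be the number of bad marks in the first pattern. By (6) it suffices to prove $B(5-r)/\ell\le\varphi$.

Suppose that $v$ is in a square. Only the mark of the gap of length $5+r$ can be bad, and only if $9+r>k$. This forces $k\le12$ and $r\ge3$. Then $B(5-r)/\ell\le\frac28=\varphi$.

Suppose that $v=u+a$, and put $j=10+r-k\le r-1$. If $t=1$ or $j\le0$, then $B=0$. Otherwise $\ell\ge10+r$. Let the gap of length $5+r$ start at $0$, so that the other marks are congruent to $r$ modulo $5$.

* The mark $0$ is bad only if $a$ is among the first $j$ vertices of a gap of length $5$. Then $a$ is congruent modulo $5$ to one of $r,\dots,r+j-1$.
* A mark $x\neq0$ is bad only if $x+a=\ell+y$ with $0\le y<j$. Then $a\equiv y\pmod 5$, so $a$ determines both $y$ and $x$.

Thus $B\le2$. Since $j<r$, the case $B=2$ requires $r+j\ge6$, and hence $r=4$ and $k\le12$. In that case $B(5-r)/\ell\le\frac2{14}\le\varphi$.

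If $B=1$, we use $r\ge k-9$. The quantity $(5-r)/(10+r)$ is then at most $\frac14$ for $k\in\{11,12\}$, and at most $\frac1{14}<\frac5{45}$ for $k=13$. For $k\ge14$ we always have $j\le0$. ∎

**Lemma 5.** *The hypotheses of Lemma 2 can be satisfied with $(q,b)=(\frac7{30},\frac1{15})$ for $k=8$, and with $(q,b)=(\frac29,\frac19)$ for $k=9$.*

*Proof.* On a long cycle of length $\ell$, the *fine* pattern has $\lceil\ell/4\rceil$ gaps and the *coarse* pattern has $\lceil\ell/8\rceil$ gaps. In each pattern the gaps are as equal as possible, except that for $\ell\in\{9,10,11\}$ the coarse gaps have lengths $4$ and $\ell-4$.

Put $y=\lceil\ell/8\rceil/\ell$ and $y'=\lceil\ell/4\rceil/\ell$. We have
$$y\le\tfrac29\le q<\tfrac14\le y'\le2y.$$
Use the fine pattern with probability $(q-y)/(y'-y)$. The type is $(q,2,8)$, and $\Pr[G=8]$ is $\frac8{21}$ for $k=8$ and $\frac5{12}$ for $k=9$.

By (4), $\Pr[p(v)>4]\le\frac23(1-2q)\le\frac{10}{27}$. Conditions (ii) and (iii) follow, since $\frac7{27}\ge2b$ and $\frac{17}{27}\ge5b$.

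We turn to (i). If $v$ is in another long cycle, the right side of (5) is $\frac7{30}\cdot\frac{928}{441}$ for $k=8$ and $\frac29\cdot\frac{245}{144}$ for $k=9$. Both are less than $\frac12$, and $q/2\ge b$.

Now let $v$ be in a square or in the cycle of $u$. The fine pattern has no bad mark, so
$$\Pr[u\in R\text{ and }A_{uv}]\ge\frac{y'(q-y)}{y'-y}\ge2(q-y).\tag{7}$$
This is at least $b$ when $y\le\frac16$, which holds for all $\ell\notin\{5,9,10,11,17\}$. We treat these five lengths separately.

For $\ell=17$, the middle term of (7) is $\frac52(q-\frac3{17})\ge\frac{35}{306}>\frac19$.

For $\ell=5$ and $k=8$, we have $2(q-y)=b$. For $\ell=5$ and $k=9$, no mark is bad.

For $\ell\in\{9,10,11\}$, place the coarse marks at $0$ and $4$. If $v$ is in a square, then $0$ is not bad. If $v=u+a$ with $a\ge\ell-4$, then $p(0)+p(a)\le8$, and again $0$ is not bad. If $a<\ell-4$, then $4$ and $4+a$ lie in the same gap, so $4$ is not bad. Hence at most one mark is bad, and (6) is at least $q-\frac19\ge b$. ∎

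**Theorem 1.** *For every $k\ge8$, both* METRIC *$k$VRP and general $k$VRP are $\rho_k$ differential approximable, where*
$$\rho_8=\tfrac{23}{30},\qquad \rho_9=\rho_{10}=\tfrac79,\qquad \rho_{11}=\rho_{12}=\tfrac{63}{80},\qquad \rho_k=\tfrac45-\tfrac{(18-k)^+}{900}\quad(k\ge13).$$
*The algorithm is deterministic, and it is polynomial even when $k$ is part of the input.*

*Proof.* For $k\ne10$, Lemmas 2, 4 and 5 give $\mathbb E\,\Phi(R)\ge\rho_k\,w(H)$. For $k=10$ we use the partition computed for $k=9$, which suffices because the guarantee is relative to $w(H)$.

It remains to remove the randomness. The distribution on the $i$-th long cycle, of length $\ell_i$, has at most $2\ell_i$ outcomes. Represent them by subintervals of $[0,1)$ whose lengths are their probabilities. Choose $(\xi,\eta)$ uniformly in the unit square, and select the outcome for the $i$-th cycle by the fractional part of $\xi+i\eta$. These fractional parts are uniform and pairwise independent, which is all that the proofs require.

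The marking is constant on each region of an arrangement of $O(n^2)$ lines, namely those on which $\xi+i\eta$ equals an integer plus an endpoint of a subinterval for cycle $i$. We enumerate the $O(n^4)$ regions, compute a partition of weight $\Phi(R)$ for each, and keep the best. Its weight is at least $\rho_k\,w(H)$. Proposition 1 completes the proof. ∎

The approximation scheme of Bosch-Calvo, Grandoni, Kobayashi and Noguchi [5] can replace [13] here, giving $\rho_k-\varepsilon$ for fixed $\varepsilon>0$. It finds a triangle-free subgraph of maximum degree two whose weight is at least $1-\varepsilon$ times the maximum. To obtain $C$, add four vertices with edges of weight zero, and join them and all path components into one cycle. The added vertices are deleted at the end.

## 4 TSP

It is convenient to maximize $w=-d$. Adding numbers $\pi_u+\pi_v$ to the weights $w(uv)$ changes all tours by the same amount. For $n\ge5$, which we assume, we can choose the $\pi_v$ so that
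$$\sum_{u\ne v}w(uv)=0\qquad\text{for every }v.\tag{8}$$
Let $w_{\max}$ and $w_{\min}$ be the largest and smallest weights of a tour, and let $\Delta=w_{\max}-w_{\min}$. We need a tour of weight at least $w_{\min}+(\frac45-\varepsilon)\Delta$. By (8) the average tour has weight zero, so every tour has weight in $[-\Delta,\Delta]$.

We will construct paths as in (1) and join them in random order. The next two lemmas bound the weight of the joining edges. Call an edge vector $z\ge0$ *2-regular* if $\sum_{u\neq v}z_{uv}=2$ for every $v$.

**Lemma 6.** *Every 2-regular vector $z$ satisfies $w(z)\le12\Delta$.*

*Proof.* First let $P$ be a matching with $\lfloor n/2\rfloor$ edges, and take a uniformly random tour containing $P$. By symmetry, all other edges within $V(P)$ occur with the same probability $\gamma\le\frac1{n-3}\le\frac12$. If a vertex is uncovered, its edges also occur with equal probabilities. By (8), these edges have total weight zero, and so do the edges within $V(P)$. The expected weight of the tour is therefore $(1-\gamma)w(P)$, and $|w(P)|\le2\Delta$.

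Next let $P$ be a smaller nonempty matching, and let $U=V(P)$. By (8), the edges within $U$ and the edges within $V\setminus U$ have the same total weight. Let $P_1$ and $P_2$ be uniformly random matchings of maximum cardinality on $U$ and on $V\setminus U$. Their expected weights are positive multiples of this total, so they have the same sign. Since $P_1\cup P_2$ has $\lfloor n/2\rfloor$ edges, $|\mathbb E\,w(P_2)|\le2\Delta$. The matching $P\cup P_2$ also has $\lfloor n/2\rfloor$ edges, so $w(P)\le4\Delta$.

Finally, the matrix $(z_{uv}/2)$ is doubly stochastic with zero diagonal. By Birkhoff's theorem, $w(z)$ is a convex combination of sums $\sum_uw(u\,\sigma(u))$, where $\sigma$ is a permutation without fixed points. The edges of each such sum, counted with multiplicity, split into three matchings. ∎

**Lemma 7.** *For every $\varepsilon>0$ there is an $n_0$ such that, for $n\ge n_0$, every 2-regular vector $z$ with all entries at most $70/n$ satisfies $w(z)\ge w_{\min}-\varepsilon\Delta$.*

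*Proof.* Fix an integer $t\ge\max\{6,78/\varepsilon\}$. Give the vertices independent uniform labels in $\{1,\dots,t\}$. For an ordered pair $(u,v)$, let $a_{uv}=(t-1)z_{uv}/2$ if the label of $v$ exceeds that of $u$ by one, and let $a_{uv}=0$ otherwise.

Condition on the labels of $u$ and $v$. The sum of row $u$ is then a sum of independent terms, with mean at most $1-\frac1t+O(\frac1n)$ and variance $O(\frac1n)$. By Chebyshev's inequality it exceeds $1$ with probability $O(\frac1n)$. The same holds for column $v$. The implied constants depend only on $t$.

Replace by zero every row and every column whose sum exceeds $1$. The resulting matrix is a fractional bipartite matching, and hence a convex combination of integral ones. Choose one at random according to this combination. Since labels increase along its arcs, it is a set of vertex-disjoint paths on $V$. Extend it arbitrarily to a tour. For large $n$, an edge $uv$ belongs to this tour with probability at least
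$$2\cdot\frac{t-1}{t^2}\cdot\frac{(t-1)z_{uv}}2\left(1-O\!\left(\tfrac1n\right)\right)\ \ge\ \left(1-\tfrac3t\right)z_{uv}.$$

The vector of these probabilities is thus $(1-\frac3t)z+\frac3tz'$ for some 2-regular $z'$. By Lemma 6,
$$w_{\min}\le\left(1-\tfrac3t\right)w(z)+\tfrac{36}t\Delta .$$
Using $w_{\min}\ge-\Delta$, we obtain $(1-\frac3t)(w(z)-w_{\min})\ge-\frac{39}t\Delta$. Since $1-\frac3t\ge\frac12$, the lemma follows. ∎

We also need a version of the greedy argument of Lemma 2 for a closed tour.

**Lemma 8.** *Let $V$ be partitioned into at least two cells, each with at least four vertices. The edges of any tour can be partitioned into five matchings, each of which meets every cell.*

*Proof.* Write the tour as $(v_1,\dots,v_n)$, with $v_1$ and $v_n$ in different cells. Put $e_0=v_nv_1$ and $e_i=v_iv_{i+1}$. Let $S$ be the cell of $v_n$, and let $v_j$ be its first vertex. Call $e_{j-1}$ and $e_{n-1}$ *special*.

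We color the edges with $1,\dots,5$, starting with color $1$ on $e_0$. A color is *missing* at a cell if no edge of that color meets the cell yet. For $i=1,\dots,n-1$, color $e_i$ by the first applicable rule:

1. If color $1$ is missing at the cell of $v_i$ and $e_i$ is not special, use $1$.
2. If a color other than $1$ is missing at that cell, use such a color.
3. Use any color different from $1$ and from the color of $e_{i-1}$.

The color of $e_{i-1}$ is not missing at the cell of $v_i$, and $e_{n-1}$ does not receive color $1$. Each color class is therefore a matching.

Consider a cell other than $S$. When its first vertex is reached, at most four colors are missing, and at least four steps are made at this cell. One of these steps colors an edge that is not special, so color $1$ is eventually present. If rule 3 is used at the cell, all the other colors are already present. Otherwise every step supplies a missing color. In both cases all five colors meet the cell.

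The cell $S$ receives two different colors from $e_0$ and $e_{j-1}$. At least three steps are made at $S$, and they supply the remaining colors. ∎

**Theorem 2.** *For every fixed $\varepsilon>0$, the symmetric TSP is $\frac45-\varepsilon$ differential approximable by a deterministic algorithm.*

*Proof.* Instances with $n<\max\{n_0,28\}$ are solved by enumeration. Otherwise compute a heaviest triangle-free 2-factor $C$, so that $w(C)\ge w_{\max}$. Orient it and define $c$ as in Section 3.2. Equation (1) holds for weights of any sign.

Partition the vertices of each cycle into cells of four to seven vertices. Let $\mathcal P$ be the convex hull of the incidence vectors of the matchings that meet every cell. By Lemma 1 we can optimize over $\mathcal P$. By [10] we can therefore solve
$$\max\Big\{w(x):\ x\in\mathcal P,\ \ \sum_{u\ne v}x_{uv}=\tfrac25\ \text{ for all }v\Big\},$$
and write an optimal $x$ as a convex combination of polynomially many such matchings. By Lemma 8, one fifth of the incidence vector of a best tour is feasible. Hence $w(x)\ge\frac15w_{\max}$.

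Draw $N$ according to this combination, and put $F=F(V(N),N)$. Every vertex belongs to $V(N)$ with probability $\frac25$, so (1) gives
$$\mathbb E\,w(F)=\tfrac35\,w(C)+w(x)\ge\tfrac45\,w_{\max}.$$
The set $F$ consists of $|N|\ge n/14$ paths, each with at least two vertices. Their endpoints are exactly the vertices $v^-$ with $v\in V(N)$.

Let $T$ be a uniformly random tour containing $F$. Given $N$, an endpoint is joined to each endpoint of another path with probability $1/(2|N|-2)\le14/n$. Define $z_e=5\Pr[e\in T\setminus F]$. Every vertex is an endpoint with probability $\frac25$, so $z$ is 2-regular, and its entries are at most $70/n$. Lemma 7 gives
$$\mathbb E\,w(T)\ge\tfrac45\,w_{\max}+\tfrac15\,(w_{\min}-\varepsilon\Delta)\ge w_{\min}+\left(\tfrac45-\varepsilon\right)\Delta .$$

To make the algorithm deterministic, try every matching $N$ of the convex combination and complete $F$ by the method of conditional expectations. After each added edge we again have a set of paths, and the expected weight of a uniform completion is computed by symmetry as above. The best tour found has weight at least $\mathbb E\,w(T)$. ∎
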